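# Hardness of learning two-unit neural networks with any hypothesis class of small VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a neural network of fixed size can be learned efficiently when the learner may use any hypothesis class of small VC dimension. We show that this is hard already for a conjunction of two linear threshold units, with boolean inputs and no noise. Unless NP = RP, no class of VC dimension $O(n)$ on $n$ inputs supports a polynomial-time learner with error $1/2-\varepsilon$, for any fixed $\varepsilon>0$. Under the randomized exponential time hypothesis, the same holds for VC dimension $n^{1+c/\log\log n}$, for some constant $c>0$. Nothing is assumed about the form of the hypotheses. We prove corresponding results for quadratic loss and classes of small pseudo-dimension. This answers a question of Bartlett and Ben-David for classes of nearly linear VC dimension.

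## 1. Introduction

NP-hardness results for training small neural networks usually concern one particular kind of hypothesis. Generalization asks for much less: any class of small VC dimension will do. In this paper, we show that learning remains hard when small VC dimension is the only restriction on the class.

Blum and Rivest [8] proved that it is NP-hard to fit a sample exactly with two hidden threshold units. Bartlett and Ben-David [5] proved that, for $k\ge3$ units, even a fixed error rate is hard to achieve. They asked whether such results survive when the learner may substitute another class of small VC dimension.

Later work enlarged the class step by step. Alekhnovich et al. [1] showed that an intersection of two halfspaces is hard to learn by an intersection of any fixed number of halfspaces. Khot and Saket [19] allowed any function of a fixed number of halfspaces, and error $1/2-\varepsilon$. Ghoshal and Saket [14] obtained the same conclusion for boolean inputs. These proofs recover a solution to an NP-hard problem from the linear forms in the hypothesis, so they do not apply to a general class.

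A second line of work places no restriction on the hypothesis, and relies instead on pseudorandom generators or lattice problems [10, 23]. Its superpolynomial bounds require an unbounded number of hidden units. For two units, the best algorithms known take time exponential in about $\sqrt n$ [2, 20], but polynomial time has not been ruled out. Applebaum et al. [4] describe obstacles to basing an unrestricted result on NP-hardness.

The closest precedent for our work is due to Hirahara [18], who proved that it is NP-hard to find a short program agreeing with a distribution of labeled examples. We borrow his idea of hiding the label behind random tables, of which a witness needs only a small part. Blanc et al. [7] derive sample complexity lower bounds from the hardness of NP, for specially constructed classes. Neither result concerns networks of fixed size. Moreover, a bound on program length does not give a bound on VC dimension. A class of VC dimension $O(n)$ on $\{0,1\}^n$ can have $2^{\Theta(n^2)}$ members, far more than there are settings of our tables.

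We prove that a conjunction of two threshold units is hard to learn, even weakly, with *every* class whose VC dimension is within a given factor of that of the target class. The factor is any constant if NP ≠ RP, and almost polynomial under stronger worst-case assumptions. To our knowledge, this is the first NP-hardness result of this kind for any fixed architecture. The starting point is the recent theorem of Fei et al. [13] on 4-to-1 games.

The main difficulty is that the examples lie in a tiny set that depends on the tables, and a class of small VC dimension can contain a vast number of tiny sets. We must show that it cannot contain the right ones. This is related to the disambiguation of partial concept classes [3], for which Bourneuf et al. [9] give Ramsey-theoretic lower bounds. We need a quantitative bound that holds on average. We therefore pass from negative to positive examples in many short steps. At each step, we replace the hypothesis by a member of a fine cover, which carries little information about the tables. Double sampling then shows that the error of this replacement is of second order in the step length.

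The hard samples that we construct can be fitted in polynomial time by a class of VC dimension $O(n^2)$ (see Section 5). Thus some bound on the dimension is necessary for them.

## 2. Preliminary definitions and notation

Constants in $O(\cdot)$ are absolute. We write $[K]=\{1,\dots,K\}$, and $\nu(g)$ for the expectation of $g$ under $\nu$.

### 2.1. Hypothesis classes

For a sample $S$ and a boolean function $h$, let $\mathrm{agr}_S(h)$ be the proportion of examples $(x,b)$ in $S$ with $h(x)=b$. We use three standard facts about a class $H$ of VC dimension at most $k$, where $k\ge1$ [11, 16].

- **(V1)** On $M\ge k$ points, $H$ induces at most $(eM/k)^k$ labelings. Consequently $\{h\oplus h':h,h'\in H\}$ has VC dimension at most $10k$.
- **(V2)** For every distribution $\nu$ and $0<\delta\le1/2$, there is a cover $H_0\subseteq H$ with $\ln|H_0|=O(k\ln(1/\delta))$ such that each $h\in H$ has some $h_0\in H_0$ with $\nu(h\oplus h_0)\le\delta$.
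- **(V3)** For points $x_1,\dots,x_M$ and independent uniform signs $s_i$, we have $\mathbf E\max_h|M^{-1}\sum_i s_ih(x_i)|=O(\sqrt{k/M})$. The same bound holds for the expected maximum deviation between empirical and true agreement on $M$ independent examples.

### 2.2. Entropy

Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats. The *deficiency* of a random element $X$ of a finite set $\Omega$ is $\mathrm{def}(X)=\ln|\Omega|-\mathsf H(X)$. We write TV for total variation distance. By Pinsker's inequality, it is at most the square root of half the relative entropy.

**Lemma 1.** *Let $X$ and $t$ be random elements of a finite abelian group, with $X$ independent of the pair $(R,t)$. Then $\mathsf I(R;X+t)\le4\,\mathrm{def}(X)\,\mathsf I(R;t)$.*

**Proof.** A channel with output laws $P_t$ multiplies mutual information by at most $\max_{t,t'}\sum_y(\sqrt{P_t(y)}-\sqrt{P_{t'}(y)})^2$ [21]. This squared Hellinger distance is bounded by relative entropy. So each translate of $X$ is within squared distance $\mathrm{def}(X)$ of uniform, and the triangle inequality completes the proof. □

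### 2.3. Projection games

A *projection game* $\Psi$ consists of a bipartite multigraph with edge set $E$ and no isolated vertices, an alphabet $[K]$ with $K\ge3$, and maps $\pi_e:[K]\to[K]$ for $e\in E$. A labeling $\ell$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value $\mathrm{val}(\Psi)$ is the largest proportion of edges satisfied by one labeling.

The sets $\pi_e^{-1}(j)$ are called *fibers*. The game is *$d$-to-1* if every fiber has at most $d$ elements.

## 3. Results

We consider the following problem. The proofs of the two theorems are in Section 4.

TWO-UNIT AGREEMENT BY $H$.

*Given:* Classes $H_n$ of boolean functions on $\{0,1\}^n$.

*Input:* A sample $S$ labeled by a conjunction of two linear threshold functions.

*Goal:* Find $h\in H_n$ with $\mathrm{agr}_S(h)$ as large as possible.

An algorithm for this problem may be randomized. Whenever it produces an output, that output must be a circuit computing a member of $H_n$. The classes themselves need not be computable.

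**Theorem 1.** *There is a randomized algorithm that takes a 3-CNF formula of size $N\ge2$ and an integer $D\ge2$, runs in time $N^{O(\log D)}$, and outputs a sample $S$ from $\{0,1\}^n\times\{0,1\}$. The dimension $n\ge D$ is determined by the input, and the following hold.*

1. *If the formula is satisfiable, there are linear threshold functions $f_1,f_2$ such that every $(x,b)$ in $S$ satisfies*
$$b=f_1(x)\wedge f_2(x)=f_1(x)+f_2(x)-1.$$
2. *If it is unsatisfiable, then for every class $H$ of VC dimension at most $Dn$, with probability at least $9/10$, all $h\in H$ have $\mathrm{agr}_S(h)\le1/2+1/D$.*

**Corollary 1.** *There is a constant $c>0$ with the following property. Fix $\varepsilon,\gamma\in(0,1)$. Suppose that a polynomial-time algorithm for* TWO-UNIT AGREEMENT BY $H$ *achieves agreement $1/2+\varepsilon$ with probability at least $2/3$.*

1. *If $H_n$ has VC dimension at most $Cn$ for some constant $C$, then* NP = RP.
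2. *If it has VC dimension at most $n\,2^{(\log n)^{1-\gamma}}$, then* NP *has randomized quasi-polynomial-time algorithms.*
3. *If it has VC dimension at most $n^{1+c/\log\log n}$, then* 3-SAT *has a randomized algorithm with running time $2^{O(\sqrt N\log N)}$.*

**Proof.** Run the algorithm on $S$ and measure the agreement of its output. This decides satisfiability with bounded error, provided $D>1/\varepsilon$ and $Dn$ bounds the VC dimension.

For (1), take $D$ constant, and recall that NP ⊆ BPP implies NP = RP. For (2), take $\log D=\lceil(\log N)^{1/\gamma}\rceil$, so that $(\log n)^{1-\gamma}=o(\log D)$. For (3), take $\log D=\lceil\sqrt N\rceil$, so that $\log n/\log\log n=O(\log D)$. □

The corollary applies to PAC learners as well, by running them on the uniform distribution over $S$. Part (1) includes networks with any fixed number of threshold, rectified linear or piecewise polynomial units. Part (2) includes piecewise linear networks with $n\,\mathrm{polylog}(n)$ weights and polylogarithmic depth [6]. In both cases the architecture and the real weights are arbitrary.

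For quadratic loss, the constant prediction $1/2$ has loss $1/4$, and it is hard to improve on this.

**Theorem 2.** *In the unsatisfiable case of Theorem 1, for every real-valued class $F$ of pseudo-dimension at most $Dn$, with probability at least $9/10$, all $f\in F$ have average quadratic loss at least $1/4-1/D$ on $S$.*

In the satisfiable case, two threshold units and a linear output unit with weights $1,1,-1$ have loss zero. So Theorem 2 contains the dimension-independent hardness for bounded linear output units conjectured in [5], with the optimal gap.

## 4. Reductions

We use two known results.

**Theorem 3** (Fei et al. [13]). *For every $\delta>0$ there is a $K$ such that, for 4-to-1 games with alphabet $[K]$, it is* NP-*hard to distinguish value $1$ from value at most $\delta$.*

Any edge weights can be replaced by multiplicities in the usual way.

**Theorem 4** (Dinur and Steurer [12]). *If a projection game has value at most $\delta$, its $t$-fold parallel repetition has value at most $(4\delta)^{t/4}$.*

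Most of this section is devoted to the following reduction.

**Proposition 1.** *Given a $d$-to-1 game $\Psi$ and integers $r\ge D\ge2$, one can generate a random sample $S$, in a dimension $n\ge r$ and in time polynomial in $|\Psi|$ and $r$, with these properties. If $\mathrm{val}(\Psi)=1$, then $S$ satisfies conclusion (1) of Theorem 1. If*
$$\mathrm{val}(\Psi)\le r^{-28}d^{-3}(\ln K)^{-2},\tag{1}$$
*then every class $H$ of VC dimension at most $Dn$ satisfies*
$$\mathbf E\max_{h\in H}\mathrm{agr}_S(h)\le\tfrac12+O(\sqrt{D/r}).$$

**Proof of Theorem 1.** Apply Theorem 3 with $\delta=2^{-34}$, and let $K_0$ be the alphabet size. Repeating $t$ times gives a $4^t$-to-1 game of size $N^{O(t)}$ and alphabet size $K_0^t$, whose value is either $1$ or at most $2^{-8t}$. Thus (1) holds in the unsatisfiable case for some $t=O(\log r)$.

Add the two constant functions to $H$, so that the maximum agreement is always at least $1/2$. Apply Proposition 1 with $2D$ in place of $D$, and with $r$ a large constant multiple of $D^3$. This gives
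$$\mathbf E\Big[\max_{h\in H}\mathrm{agr}_S(h)-\tfrac12\Big]\le\frac1{10D}.\tag{2}$$
Markov's inequality completes the proof. □

### 4.1. The sample

Set
$$Q=Kr^{12},\qquad L=Q^5,\qquad\lambda=Q^6,\qquad\Lambda=\lambda|E|,\qquad n=4\Lambda.$$
Give each vertex a number of *slots* equal to $\lambda$ times its degree. There are $\Lambda$ left slots and $\Lambda$ right slots. For each left slot $p$ and right slot $q$, choose independent uniform *tables*
$$X_p:[K]\times\{1,2\}\to\mathbf Z_L,\qquad Z_q:[K]\times\{1,2\}\to\{0,\dots,2Q^3-1\}.$$
We identify $\mathbf Z_L$ with $\{0,\dots,L-1\}$. We call the second argument of a table a *side*, and write $\bar\imath=3-i$ for the side opposite to $i$.

A *point* is a tuple $(e,p,q,\tau,y)$ with $\tau\in\{1,2\}^K$ and $y\in\mathbf Z_L^K$. Encode it as the boolean vector with ones in the coordinates named $p$, $q$, and $(e,a,\tau_a,y_a)$ for $a\in[K]$. This uses $2\Lambda+2KL|E|\le n$ coordinates.

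For $b\in\{0,1\}$, define a distribution $\mu_b$ on points, depending on the tables. Choose uniformly an edge $e=(u,v)$, a slot $p$ of $u$, a slot $q$ of $v$, and sides $\tau$. Put
$$y_a=X_p(a,\tau_a)+Z_q(\pi_e(a),\tau_a)+b\pmod L.\tag{3}$$
Each of $p$ and $q$ is then uniform over its $\Lambda$ possible values.

The sample $S$ consists of $rn$ independent pairs $(x,b)$, with $b$ uniform and $x\sim\mu_b$. There is one exception: if any integer sum in (3) is at least $L$, we replace the example by $(0^n,1)$. The expected proportion of replaced examples is at most $2KQ^3/L\le2/Q$.

**Lemma 2.** *If $\mathrm{val}(\Psi)=1$, then $S$ satisfies conclusion (1) of Theorem 1.*

**Proof.** Let $\ell$ satisfy every edge. Unit $i$ outputs $1$ when its weighted sum is non-negative. Its nonzero weights are:

- $-X_p(\ell(u),i)$ on each slot $p$ of a left vertex $u$;
- $-Z_q(\ell(v),i)$ on each slot $q$ of a right vertex $v$;
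- $t-1$ on $(e,\ell(u),i,t)$ and $2L$ on $(e,\ell(u),\bar\imath,t)$, for each $e=(u,v)$ and $t\in\mathbf Z_L$.

On an example that was not replaced, the weighted sum is $b-1$ for unit $\tau_{\ell(u)}$, and positive for the other unit. So one unit outputs $b$ and the other outputs $1$. On $0^n$, both output $1$. □

From now on, assume (1) and fix $H$. Let $h\in H$ maximize $\mu_1(h)-\mu_0(h)$, so that $h$ is a function of the tables. By (V3) and the bound on replaced examples, Proposition 1 follows once we prove
$$\mathbf E[\mu_1(h)-\mu_0(h)]=O(\sqrt{D/r}).\tag{4}$$

### 4.2. Adding noise

The sample has no noise, but a hypothesis from $H$ cannot detect a small amount. Define $\tilde\mu_b$ by drawing a point from $\mu_b$, declaring each $j\in[K]$ *free* independently with probability $1/r$, and replacing $y_a$ by a fresh uniform value whenever $\pi_e(a)$ is free.

**Lemma 3.** *For each $b$, $\;|\mathbf E[\mu_b(h)-\tilde\mu_b(h)]|=O(\sqrt{D/r})$.*

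**Proof.** Fix the right tables. We generate the left tables together with $r\Lambda$ points. Independently for each left slot $p$, choose:

- $(e,q)$ from its conditional law given $p$, and uniform sides $\sigma$;
- a uniform coloring of $[K]$ with $r$ colors;
- independent uniform tables $X^+,X^-$, and uniform signs $s_{p,1},\dots,s_{p,r}$.

Let $C_k$ be the preimage under $\pi_e$ of color class $k$. Let $x_{p,k}$ be the point computed by (3) from $X^+$, with sides $\bar\sigma$ on $C_k$ and $\sigma$ elsewhere. Define $X_p$ to equal $X^-$ at the entries $(a,\bar\sigma_a)$ for which $a\in C_k$ and $s_{p,k}=-1$, and to equal $X^+$ at all other entries.

The tables $X_p$ are uniform, and independent of the signs, sides, colorings and pairs $(e,q)$. Given the tables and the signs, $x_{p,k}$ has law $\mu_b(\cdot\mid p)$ if $s_{p,k}=1$, and law $\tilde\mu_b(\cdot\mid p)$ otherwise. Hence
$$\tfrac12\mathbf E[\mu_b(h)-\tilde\mu_b(h)]=\mathbf E\frac1{r\Lambda}\sum_{p,k}s_{p,k}h(x_{p,k}).$$
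The points were generated without using the signs, so (V3) applies. □

### 4.3. Sets of small measure

Put $w=r^4$ and $\theta=L^{-d}$. This subsection shows that a set of very small measure is rarely made large by fixing a random $1/w$ fraction of the fibers to their true values. It is essential that the resulting bound decreases as $w^{-2}$.

We start with a form of the double sampling argument [17].

**Lemma 4.** *Let $x_1,\dots,x_M$ be independent with laws $\nu_1,\dots,\nu_M$, where $M\ge4$. Let $G$ have VC dimension at most $M/4$, and let $0<\eta<1$. The probability that some $g\in G$ satisfies $g(x_i)=1$ and $\nu_i(g)\le\eta^4$ for all $i$ is at most $2(7\eta^3)^M$.*

**Proof.** Extend each $x_i$ to a row of $m=\lfloor\eta^{-4}\rfloor+1$ independent points from $\nu_i$. If such a $g$ exists, then with probability at least $1/2$ it contains at most $2M$ of the new points.

Now fix the rows as multisets, and permute each at random. Consider a labeling with at most $3M$ ones. By the inequality of arithmetic and geometric means, it labels the first point of every row with $1$ with probability at most $(3/m)^M$. By (V1) there are at most $(4em)^{M/4}$ labelings. The product of these bounds is at most $(7\eta^3)^M$. □

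We apply this in the following setting. Let $\hat X_1,\dots,\hat X_\Lambda$ be independent and uniform in $\mathbf Z_L^K$. For each $p\in[\Lambda]$ there is a distribution on *contexts*, not depending on these vectors. A context $c$ specifies a $d$-to-1 map $\pi:[K]\to[K]$ and a map $\phi:\mathbf Z_L^K\to\{0,1\}^n$.

For a boolean function $g$ and a set $A\subseteq[K]$, write
$$m(A)=\Pr_Y[g(\phi(Y))=1],$$
where $Y$ is uniform subject to agreeing with $\hat X_p$ on $\pi^{-1}(A)$. We suppress the dependence on $g$, $p$ and $c$. A fiber has at most $L^d$ settings, so
$$m(A\cup\{j\})\le m(A)/\theta.\tag{5}$$

**Lemma 5.** *Let $G$ have VC dimension at most $40D\Lambda$. Let $A$ contain each element of $[K]$ independently with probability $1/w$. With probability at least $1-\theta^\Lambda$ over the vectors $\hat X_p$, every $g\in G$ satisfies*
$$\mathbf E_{c,A}\,m(A)\le\Pr_c[m(\emptyset)>\theta^{32}]+4r^2/w^2\tag{6}$$
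*for all but at most $320D\Lambda/r$ indices $p$.*

**Proof.** Fix the vectors, $g$ and $p$. Choose a context and a uniform coloring of $[K]$ with classes $A_1,\dots,A_w$, and take $A=A_1$. Call the context *thin* if $m(\emptyset)\le\theta^{32}$.

For a thin context, let $t$ be the least index with $m(A_1\cap[t])\ge\theta^8$, if there is one. Define two counts:

- $N_0$ is the number of colors $k$ such that $m(A_k\cap[j])\ge\theta^8$ for some $j$;
- $N_1$ is the number of colors $k$ such that $m\big((A_1\cap[t])\cup(A_k\setminus[t])\big)\ge\theta$.

Both counts are zero if the context is not thin, and $N_1=0$ if $t$ does not exist. Say that $p$ is *exceptional of type $i$* for $g$ if $\Pr[N_i\ge r]>w^{-2}$.

Suppose $p$ is not exceptional of either type. By symmetry of the colors,
$$\Pr[\text{thin, and }t\text{ exists}]=\mathbf EN_0/w\le r/w+w^{-2}.$$
If the context is thin and $m(A_1)\ge\theta$, then $t$ exists. Since $t$ is a stopping time, the colors after $t$ are still symmetric. Therefore
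$$\Pr[\text{thin, and }m(A_1)\ge\theta]=\frac{\mathbf EN_1}w\le\frac rw\Big(\frac rw+\frac1{w^2}\Big)+\frac1{w^2}\le\frac{3r^2}{w^2}.$$
As $\theta\le w^{-2}$, this gives (6).

It remains to count exceptional indices. If $N_i\ge r$, there are pairwise disjoint sets $B,P_1,\dots,P_r\subseteq[K]$ with
$$m(B)\le\eta^4,\qquad m(B\cup P_k)\ge\eta\quad(1\le k\le r).\tag{7}$$
For type 0, take $B=\emptyset$ and $\eta=\theta^8$. For type 1, take $B=A_1\cap[t]$ and $\eta=\theta$; here $m(B)\le\theta^7$ by (5). Given the type and the coloring, there are at most $(wK)^r$ possibilities for these sets.

Let $n_0=\lceil160D\Lambda/r\rceil$ and $M=rn_0$. Fix a type and $n_0$ indices, and for each index fix a context and sets $B,P_1,\dots,P_r$.

**Claim.** *The probability over the vectors that some $g\in G$ satisfies (7) at all these indices is at most $2(7\theta^2)^M$.*

To prove the claim, condition on each $\hat X_p$ restricted to $\pi^{-1}(B)$. For each pair $(p,k)$, draw a point $\phi(Y)$, with $Y$ uniform subject to agreeing with $\hat X_p$ on $\pi^{-1}(B\cup P_k)$. The sets $P_k$ are disjoint. So, over the remaining randomness of the vectors, these $M$ points are independent, and each has a law under which $g$ has measure $m(B)$.

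For vectors at which some $g$ satisfies (7), that $g$ contains all $M$ points with probability at least $\eta^M$. By Lemma 4, the probability of such vectors is at most $2(7\eta^2)^M$. This proves the claim.

Finally, suppose some $g$ has $n_0$ exceptional indices of one type. Then independent contexts and colorings yield (7) at all of them with probability at least $w^{-2n_0}$. Summing over types, indices and sets, the probability that such a $g$ exists is at most
$$2\cdot2^\Lambda\cdot w^{2n_0}\cdot(wK)^M\cdot2(7\theta^2)^M\le(56w^3K\theta^2)^M\le\theta^\Lambda.$$
Here we used $M\ge\Lambda$, $w^3K=Q$ and $\theta\le Q^{-5}$. Otherwise, every $g$ has at most $2(n_0-1)\le320D\Lambda/r$ exceptional indices. □

### 4.4. Sums of independent tables

The next lemma says that, given partial information about two independent tables, a shift of their sum can be detected only if the information concerns matching entries.

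**Lemma 6.** *Let $X\in\mathbf Z_L^K$ and $Z\in\{0,\dots,2Q^3-1\}^I$ be independent, with $|I|\le2Q$. There are non-negative weights $(\alpha_a)_{a\in[K]}$ depending only on the law of $X$, and $(\beta_j)_{j\in I}$ depending only on the law of $Z$, such that*
$$\sum_a\alpha_a\le2d\,\mathrm{def}(X),\qquad\sum_j\beta_j\le\mathrm{def}(Z)+1,$$
*and the following holds.*

*Let $\psi$ map a subset of $[K]$ into $I$. Partition its domain into parts of size at most $d$, and let $V$ contain each part independently with probability at most $1/2$. Put $Y=(X_a+Z_{\psi(a)}\bmod L)_{a\in V}$. Then*
$$\mathbf E_V\,\mathrm{TV}(Y,Y+\mathbf 1)\le\Big(8\sum_{a\in\mathrm{dom}\,\psi}\alpha_a\beta_{\psi(a)}\Big)^{1/2}+\frac2Q.$$

**Proof.** Let $F_a(V)=\ln L-\mathsf H(X_a\mid X_{V\setminus\{a\}})$. This is non-decreasing in $V$. Subadditivity of entropy gives $\sum_{a\notin V}F_a(V)\le\mathrm{def}(X)$ for every $V$.

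Let $V^*$ omit each element independently with probability $1/(2d)$, and put $\alpha_a=\mathbf EF_a(V^*)$. Since $F_a(V^*)$ does not depend on whether $a\in V^*$, the bound on $\sum\alpha_a$ follows. Each part lies wholly in $V^*$ with probability at least $1/2$, so we can couple the sets with $V\subseteq V^*$. Hence $\mathbf EF_a(V)\le\alpha_a$.

Order $I$, and let $R$ be independent and uniform on $\{0,\dots,Q^2-1\}^I$. Put $\beta_j=\mathsf I(R_j;Z+R\mid R_{<j})$, with addition over the integers. Then
$$\sum_j\beta_j=\mathsf H(Z+R)-\mathsf H(Z)\le\mathrm{def}(Z)+|I|\ln\Big(1+\frac1{2Q}\Big)\le\mathrm{def}(Z)+1.$$

Fix $V$ and write $Y'=Y+R\circ\psi$. For $j\in I$, define
$$V_j=V\cap\psi^{-1}(j),\qquad C_j=X_{V\setminus V_j},\qquad U_j=\big(R_{<j},(Z+R)_{I\setminus\{j\}}\big).$$
The variable $R_j$ is independent of $(C_j,U_j)$. In particular, $\beta_j=\mathsf I(R_j;Z_j+R_j\mid U_j)$. Also, $Y'$ is determined by $C_j$, $U_j$ and $X_{V_j}+(Z_j+R_j)\mathbf 1$. Applying Lemma 1 conditionally, and using the independence of $C_j$ and $U_j$, we get
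$$\begin{aligned}\mathsf I(R_j;Y'\mid R_{<j})&\le\mathsf I\big(R_j;X_{V_j}+(Z_j+R_j)\mathbf 1\mid C_j,U_j\big)\\&\le4\big(|V_j|\ln L-\mathsf H(X_{V_j}\mid C_j)\big)\beta_j\;\le\;4\sum_{a\in V_j}F_a(V)\beta_j.\end{aligned}$$
Thus $\mathbf E_V\,\mathsf I(R;Y')\le4\sum_a\alpha_a\beta_{\psi(a)}$.

For a fixed vector $\rho$, let $\delta(\rho)=\mathrm{TV}(Y+\rho\circ\psi,Y')$. Translation preserves total variation distance, so $\mathrm{TV}(Y,Y+\mathbf 1)\le\delta(\rho)+\delta(\rho+\mathbf 1)$. By Pinsker's inequality, $\mathbf E\delta(R)\le\sqrt{\mathsf I(R;Y')/2}$. Moreover, $\mathrm{TV}(R,R+\mathbf 1)\le2/Q$. Hence
$$\mathrm{TV}(Y,Y+\mathbf 1)\le\sqrt{2\,\mathsf I(R;Y')}+2/Q.$$
Averaging over $V$ completes the proof. □

### 4.5. Learning with an arbitrary class: TWO-UNIT AGREEMENT BY $H$

Let $a_p=\tilde\mu_1(h\mid p)-\tilde\mu_0(h\mid p)$. By Lemma 3, the following lemma implies (4), and hence Proposition 1.

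**Lemma 7.** $\mathbf E\,\Lambda^{-1}\sum_pa_p=O(D/r)$.

**Proof.** *Step 1: changing the label gradually.* Let $T=(r-1)(w-1)\le r^5$. In the definition of $\tilde\mu_b$, give each non-free $j$ an independent uniform rank in $[T]$. In hybrid $l$, the term $b$ in (3) is replaced by $1$ on fibers of rank at most $l$, and by $0$ on the others. Hybrid $0$ is $\tilde\mu_0$ and hybrid $T$ is $\tilde\mu_1$.

Consider the step from $l-1$ to $l$, for uniform $l\in[T]$. Let $B$ consist of the elements that are free or have rank $l$. The law of $B$ does not depend on $l$. Given $B$, each of its elements has rank $l$ independently with probability $1/w$.

We can therefore describe this step as follows. Draw an independent copy $B_q$ of $B$ for each right slot $q$. Given a left slot $p$ and sides $\sigma\in\{1,2\}^K$, draw a context $c$. It consists of $(e,q)$, and of the bits $(b_j)_{j\notin B_q}$ determined by a random $l$ and random ranks. Let $A$ contain each element of $[K]$ independently with probability $1/w$. Put $Y_a=X_p(a,\bar\sigma_a)$ if $\pi_e(a)\in A$, and let $Y_a$ be uniform otherwise. For $b\in\{0,1\}$, define the point $x^b=(e,p,q,\tau,y)$ by
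$$(\tau_a,y_a)=\begin{cases}\big(\sigma_a,\;X_p(a,\sigma_a)+Z_q(j,\sigma_a)+b_j\big)&\text{if }j=\pi_e(a)\notin B_q,\\ \big(\bar\sigma_a,\;Y_a+Z_q(j,\bar\sigma_a)+b\big)&\text{if }j=\pi_e(a)\in B_q.\end{cases}\tag{8}$$

Write $\Gamma_p(f,\sigma)=\mathbf E_{c,A,Y}[f(x^1)-f(x^0)]$. If $\sigma$ is uniform, then $\tau$ is uniform and independent of the other choices. So the hybrids telescope, and for fixed tables,
$$a_p=T\,\mathbf E_{(B_q),\sigma}\,\Gamma_p(h,\sigma).$$

*Step 2: choosing sides for each slot.* For each $p$, draw a list of $J=r^{12}$ independent uniform vectors $\sigma$. Let $\sigma_p$ be the member of the list that maximizes $\Gamma_p(h,\sigma)$.

For fixed tables, the average of $\Gamma_p(h,\sigma)$ over the list has mean $a_p/T$ and variance at most $1/J+1/\lambda$. The second term arises because the $B_q$ are independent, and each $q$ has probability at most $1/\lambda$ given $p$. Consequently,
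$$a_p\le T\,\Gamma_p(h,\sigma_p)+\epsilon_p,\qquad\epsilon_p\ge0,\qquad\mathbf E\epsilon_p\le2/r.\tag{9}$$
This bound holds slot by slot. It will allow us to discard exceptional slots without paying the factor $T$ for them.

Call the entries $X_p(a,\sigma_p(a))$, and the entries $Z_q(j,i)$ with $j\notin B_q$, *public*. Let $\hat X_p\in\mathbf Z_L^K$ and $\hat Z_q$ consist of the remaining entries.

*Step 3: passing to a cover.* Let $\nu$ be the law of (8) when $p$ is uniform, $\sigma=\sigma_p$ and $A=\emptyset$. It does not depend on $b$, and it is determined by the $B_q$, the $\sigma_p$ and the public entries. By (V2), choose a $\theta^{33}$-cover of $H$ as a function of $\nu$. Let $h_0$ be a member of the cover such that $g=h\oplus h_0$ has $\nu(g)\le\theta^{33}$. Then
$$\Gamma_p(h,\sigma_p)\le\Gamma_p(h_0,\sigma_p)+\mathbf E[g(x^0)+g(x^1)\mid p].\tag{10}$$

We bound the last term with Lemma 5, applied to $G=\{f\oplus f':f,f'\in H\}$. Fix the lists, the sets $B_q$, the right tables and $b$. Also fix, in advance, one of the $J^\Lambda$ ways of selecting sides from the lists, and condition on the corresponding public entries. The vectors $\hat X_p$ are then independent and uniform, and (8) supplies the maps $\phi$.

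A union bound over the selections and $b$ shows that the conclusion of Lemma 5 holds for the actual selection and both values of $b$, except with probability $2(J\theta)^\Lambda\le1/r$.

Thus the expected proportion of slots at which (6) fails for either $b$ is $O(D/r)$. For these slots we use $a_p\le1$. For the others we use (6), (9) and (10). By Markov's inequality, the average over $p$ of $\Pr_c[m(\emptyset)>\theta^{32}]$ is at most $\theta$. Since $T(\theta+4r^2/w^2)=O(1/r)$, we obtain
$$\mathbf E\frac1\Lambda\sum_pa_p\le O(D/r)+T\,\Phi,\qquad\text{where }\ \Phi=\mathbf E\frac1\Lambda\sum_p\max\{\Gamma_p(h_0,\sigma_p),0\}.\tag{11}$$
It remains to prove that $\Phi=O(r^{-6})$.

*Step 4: making the hidden tables nearly independent.* Let $W_0$ record the lists, the sets $B_q$, the selected sides, the public entries, the index of $h_0$ in the cover, and the set of slots $p$ with $\Gamma_p(h_0,\sigma_p)>0$.

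We use the conditioning argument of [22]. Obtain $W_{t+1}$ from $W_t$ by revealing, for every right vertex, a fresh uniformly chosen slot and its table. For every left slot $p$ and right vertex $v$,
$$\mathbf E_{q\text{ a slot of }v}\,\mathsf I(\hat X_p;\hat Z_q\mid W_t)\le\mathsf H(\hat X_p\mid W_t)-\mathsf H(\hat X_p\mid W_{t+1}).$$
The right side sums over $t$ to at most $K\ln L$. So for some $t<Q^2\lceil\ln L\rceil$, the variable $W=W_t$ satisfies
$$\mathbf E_{e,p,q}\,\mathsf I(\hat X_p;\hat Z_q\mid W)\le1/Q.\tag{12}$$

Next we bound the information in $W$. The lists, the sets $B_q$ and the names of the revealed slots are independent of the tables. Given these, the numbers of public entries are fixed. Apart from the values of those entries, $W$ takes at most $e^{\Delta\Lambda}$ values, where $\Delta\ge1$ and
$$\Delta=O\big(\ln J+D\ln(1/\theta)\big)=O(r^2d\ln K).$$
Here the revealed tables contribute at most $1$ to $\Delta$, because $2tK\ln L\le\lambda$.

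Hence the conditional entropy of the hidden entries given $W$ is within $\Delta\Lambda$ of its maximum. Let $\delta_p$ and $\delta_q$ be the deficiencies of $\hat X_p$ and $\hat Z_q$ given the value of $W$. Subadditivity gives
$$\mathbf E\Big[\sum_p\delta_p+\sum_q\delta_q\Big]\le\Delta\Lambda.$$
Call a slot *good* if its deficiency is at most $\Delta r^6$. Over $W$ and $(e,p,q)$, both slots are good with probability at least $1-r^{-6}$.

*Step 5: extracting a labeling.* The value of $W$ determines $h_0$ and the slots that contribute to $\Phi$. So $\Phi$ is at most the expected total variation distance between $x^0$ and $x^1$, given $W,p,c,A$.

Apart from known values and independent uniform values, $x^b$ consists of
$$\big(\hat X_p(a)+\hat Z_q(\psi(a))+b\big)_{a\in\pi_e^{-1}(A\cap B_q)},$$
where $\psi(a)=(\pi_e(a),\bar\sigma_p(a))$ for $a\in\pi_e^{-1}(B_q)$. Replace the conditional law of $(\hat X_p,\hat Z_q)$ by the product of its marginals. By (12) and Pinsker's inequality, this changes the expected distance by $O(Q^{-1/2})=O(r^{-6})$.

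Lemma 6 now supplies weights $\alpha^p$ and $\beta^q$, each depending only on its slot and on $W$, such that
$$\Phi\le O(r^{-6})+\Big(8\,\mathbf E\Big[\mathbf 1_{\{p,q\text{ good}\}}\sum_a\alpha^p_a\beta^q_{\psi(a)}\Big]\Big)^{1/2}.\tag{13}$$

Fix the value of $W$, and label the game at random. Each vertex independently picks a uniform slot of its own.

- A left vertex with a good slot $p$ takes label $a$ with probability $\alpha^p_a/(2d\Delta r^6)$.
- A right vertex with a good slot $q$ picks $(j,i)$ with probability $\beta^q_{(j,i)}/(2\Delta r^6)$, and takes label $j$.

All remaining probability is assigned arbitrarily. The expected proportion of satisfied edges is at most $\mathrm{val}(\Psi)$. So the expectation in (13) is at most $4d\Delta^2r^{12}\,\mathrm{val}(\Psi)$, which is $O(r^{-12})$ by (1). Thus $\Phi=O(r^{-6})$, and (11) proves the lemma. □

### 4.6. Learning with quadratic loss

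**Proof of Theorem 2.** Clipping to $[0,1]$ does not increase the loss or the pseudo-dimension, so assume that each $f\in F$ takes values there. For $t\in(0,1)$, let $H_t$ consist of the two constants and the functions $\mathbf 1[f\ge t]$, $f\in F$. Inequality (2) applies to each $H_t$.

For $b\in\{0,1\}$,
$$(b-f)^2\ge\tfrac14-(2b-1)\big(f-\tfrac12\big),\qquad f=\int_0^1\mathbf 1[f\ge t]\,dt.$$
So the average loss of every $f\in F$ on $S$ is at least
$$\tfrac14-\int_0^1\Big(\max_{h\in H_t}\mathrm{agr}_S(h)-\tfrac12\Big)dt.$$
The integral is non-negative and has expectation at most $1/(10D)$. The theorem follows from Markov's inequality. □

## 5. Extensions and future work

Our results do not exclude hypothesis classes of arbitrary polynomial VC dimension, and so they leave open the unrestricted learnability of two halfspaces.

The samples used here cannot settle that question. On each example at least one hidden unit outputs $1$. After adding $1/2$ to both linear forms, the label is therefore given by the sign of their product. Linear programming then finds a consistent quadratic threshold function, from a class of VC dimension $O(n^2)$.

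Consequently, for samples satisfying conclusion (1) of Theorem 1, the least VC dimension that permits efficient learning lies between $n^{1+c/\log\log n}$ and $O(n^2)$, assuming the randomized exponential time hypothesis. We do not know the correct exponent.

The dependence on $D$ in Proposition 1 is polynomial, and the superpolynomial cost in Theorem 1 comes entirely from parallel repetition. Suppose it were NP-hard to distinguish value $1$ from value $d^{-3}|\Psi|^{-\delta}$ for $d$-to-1 games, for some fixed $\delta>0$ and with $d$ allowed to grow. The same reduction would then rule out VC dimension $n^{1+\delta'}$, for some $\delta'>0$, unless NP = RP.
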